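# Percentile intervals for arbitrary estimators: coverage bounds in terms of median bias and influence

Claude

*Autonomous unpublished manuscript*

## Abstract

A percentile interval is obtained by recomputing an estimator on perturbed or resampled data and reading off two quantiles. We bound its coverage from below with no assumption on smoothness, limit distributions or dimension. For Gaussian noise of known covariance, and perturbations with the same law, the coverage is at least that of the textbook interval for a normal estimator whose median bias equals that of the replicate median. The same bound holds for independent noise of any known law, and for half-sampling of independent observations of unknown law, up to a term that measures the influence of single observations. For Efron's bootstrap the normal quantile must be divided by a factor tending to $\sqrt{e-1}$, and this factor is sharp. When bias and influence vanish, the worst limiting coverage of a nominal 95% interval is therefore 95% for half-sampling and 86.5% for Efron's bootstrap. The influence term cannot be dropped. The Gaussian bound applies to the intervals proposed for the ROPES matrix smoother, and ROPES attains it.

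**Keywords:** Bootstrap, Percentile interval, Half-sampling, Median bias, Isoperimetry, Non-regular estimators, Sparse functional data

## 1 Introduction

We study the probability that a fixed number $\theta$ lies in the percentile interval

$$\mathcal C=[Q_\alpha,Q_{1-\alpha}],\qquad Q_u=\inf\{t:P^*(g^*\le t)\ge u\},\tag{1}$$

where:

- $g$ is any real-valued measurable estimator computed from data $X$;
- $g^*$ is a *replicate*, the value of $g$ on a perturbed or resampled version of $X$;
- $P^*$, $E^*$ and $\operatorname{Var}^*$ are conditional on $X$;
- $0<\alpha<1/2$, so the nominal coverage is $1-2\alpha$.

Throughout, $G$ is standard normal with distribution function $\Phi$ and density $\varphi$, and $z=\Phi^{-1}(1-\alpha)$.

Any guarantee must allow for bias. We measure it by how often most of the replicates fall on one side of $\theta$:

$$p_-=P\{P^*(g^*<\theta)>\tfrac12\},\quad p_+=P\{P^*(g^*>\theta)>\tfrac12\},\quad b=\Phi^{-1}\big(\max\{p_-,p_+,\tfrac12\}\big).\tag{2}$$

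We call $b\in[0,\infty]$ the *median bias*. It vanishes when $\theta$ is a median of the replicate median $Q_{1/2}$, so every estimator has a target with $b=0$. For a linear estimator under Gaussian perturbation, $b$ is the absolute bias in standard errors.

Our main results have the form

$$P(\theta\in\mathcal C)\ \ge\ P\big(|G+b|\le z/\kappa\big)-C\tau^{1/5}.\tag{3}$$

Here $\tau$, defined in (11) and (13), measures the effect of one observation on the replicate distribution. In the following cases $C$ depends only on $\alpha$.

| Replicates | Assumption on the data | $\kappa$ | Term in $\tau$ |
|---|---|---|---|
| Adding a copy of the noise | Gaussian noise, known covariance | $1$ | absent |
| Adding a copy of the noise | independent noise, known laws | $1$ | needed |
| Half-sampling | independent observations | $1$ | needed |
| Efron's bootstrap | independent observations | $\to\sqrt{e-1}$ | needed |

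In the first three cases, undercoverage can therefore come only from bias or from influential single observations.

Section 2 treats Gaussian noise. Section 3 proves the isoperimetric inequality needed for other distributions. It is applied to perturbations in Section 4 and to resampling in Section 5. Section 6 shows what remains when $\tau$ is large, Section 7 gives applications, and Section 8 discusses limitations.

### 1.1 Motivation based on sparse functional data

Dokumentov and Hyndman (2014) smooth and forecast a partly observed matrix $Y=Z_0+\varepsilon$ by a penalised factorisation, ROPES, which is equivalent to a generalised nuclear norm penalty. They obtain intervals by adding fresh Gaussian noise to $Y$, refitting, and taking quantiles of each fitted entry. Their argument for coverage uses no property of the fit beyond its uniqueness. They leave correlated and non-Gaussian errors as an open problem.

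Nominal coverage of $Z_0$ cannot hold in that generality. For a $1\times1$ matrix, ROPES is soft thresholding at some level $\lambda$. If $Z_0>0$ and $\varepsilon\sim N(0,\sigma^2)$, then $Z_0\in\mathcal C$ exactly when $|\varepsilon-\lambda|\le z\sigma$. The coverage is $P(|G+b|\le z)$ with $b=\lambda/\sigma$, which can be arbitrarily small.

Theorem 1 shows that no estimator with the same $b$ does worse, in any dimension. So the procedure does have a guarantee that ignores the form of the fit. By comparison, the intervals of Chen et al. (2019) for matrix completion remove the bias, but require low rank, incoherence and random sampling.

### 1.2 Motivation based on non-regular estimators

The bootstrap distribution is inconsistent for many estimators, including those with cube-root asymptotics (Kim and Pollard, 1990; Abrevaya and Huang, 2005). Yet Léger and MacGibbon (2006) found in simulations that percentile intervals for Chernoff's mode estimator overcover, while basic bootstrap intervals of the same length undercover badly. El Karoui and Purdom (2018) found the pairs bootstrap conservative in high-dimensional regression. Consistency theorems do not reach such cases, which call for a one-sided bound.

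### 1.3 Connection to earlier coverage results

The classical justifications of (1) use a normalising transformation (Efron, 1982) or an Edgeworth expansion (Hall, 1992). Hartigan (1969) proved exact coverage of subsample intervals for means and related location estimators under symmetry. Subsampling (Politis and Romano, 1994) needs a limit law and a rate of convergence. Austern and Syrgkanis (2021) go beyond asymptotic normality, assuming smooth approximations whose derivatives decay polynomially in the sample size.

Closest in spirit is the HulC of Kuchibhotla et al. (2024), whose coverage also depends only on a median bias. It is a different interval, built from estimates on disjoint batches. We know of no earlier bound like (3) for the percentile interval.

### 1.4 Connection to bagging and isoperimetry

Efron (2014) showed that the delta-method standard error of a bagged estimator is at most the bootstrap standard error. Soloff et al. (2024) bounded the leave-one-out changes of any bounded bagged algorithm, and our factor $\kappa^2$ appears in their bound. Both are second-moment statements, whereas (3) needs the exact Gaussian tail.

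We borrow three tools. Proposition 2 adapts the tensorisation of Bobkov (1997) to arbitrary product spaces. Lemma 2 is the level-one argument of Khot et al. (2007). The shift inequality in Section 2 also underlies median smoothing (Chiang et al., 2020).

## 2 Gaussian perturbations

All our coverage bounds follow from one inequality for $F=P^*(A)$, where $A$ is an event concerning the replicate:

$$P(F\ge1-\alpha)\le\Phi\Big(\Phi^{-1}\big(P(F>\tfrac12)\big)-z/\kappa\Big)+r.\tag{4}$$

**Lemma 1.** *If (4) holds for $A=\{g^*<\theta\}$ and for $A=\{g^*>\theta\}$, then $P(\theta\in\mathcal C)\ge P(|G+b|\le z/\kappa)-2r$.*

*Proof.* If $\theta\notin\mathcal C$, then $F\ge1-\alpha$ for one of the two events. Since $p_-+p_+\le1$, one of $p_\pm$ is at most $\Phi(b)$ and the other is at most $\Phi(-b)$. Hence

$$P(\theta\notin\mathcal C)\le\Phi(b-z/\kappa)+\Phi(-b-z/\kappa)+2r.\qquad\square$$

**Theorem 1.** *Let $X=\mu+\varepsilon$, where $\varepsilon$ is a centred Gaussian element of $\mathbb R^n$ or of a separable Fréchet space. Let $g^*=g(X+\Delta)$, where $\Delta$ is an independent copy of $\varepsilon$. Then, for every measurable $g$ and every $\theta$,*

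$$P(\theta\in\mathcal C)\ge P(|G+b|\le z).$$

*Proof.* Let $|h|$ be the Cameron–Martin norm, which is the Mahalanobis norm in $\mathbb R^n$. We use two classical facts about a Borel set $B$.

- *Shift inequality* (Kuelbs and Li, 1998): $P(x+h+\Delta\in B)\le\Phi\big(\Phi^{-1}(P(x+\Delta\in B))+|h|\big)$.
- *Isoperimetric inequality* (Borell, 1975; Sudakov and Tsirelson, 1978): the inner probability that $X\in B+\{h:|h|\le t\}$ is at least $\Phi\big(\Phi^{-1}(P(X\in B))+t\big)$.

For a Borel set $A$, put $F(x)=P(x+\Delta\in A)$ and $B=\{x:F(x)\le1/2\}$. Let $0<t<z$. By the first fact, $F\le\Phi(t)<1-\alpha$ on $B+\{|h|\le t\}$. By the second,

$$P(F(X)<1-\alpha)\ge\Phi\big(\Phi^{-1}(P(X\in B))+t\big).$$

Letting $t\uparrow z$ gives (4) with $\kappa=1$ and $r=0$. Apply Lemma 1. □

The example in Section 1.1 gives equality for every finite $b$.

## 3 An isoperimetric inequality for independent observations

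Neither fact used above is available for a general distribution. This section supplies a replacement for the second.

Let $I(u)=\varphi(\Phi^{-1}(u))$ on $[0,1]$. This function is concave, symmetric about $1/2$ and zero at the endpoints. It satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. Concavity and the tangent at $\Phi(-\ell)$ give, for all $\ell\ge0$,

$$|I(x)-I(y)|\le I(|x-y|)\le\varphi(\ell)+\ell|x-y|.\tag{5}$$

From now on $X=(X_1,\dots,X_n)$, and $X_{-i}$ omits $X_i$. The constant $C$ may change between lines. It depends only on $\alpha$ and on positive upper and lower bounds for $\kappa$.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent, with values in arbitrary measurable spaces. Let $F,F_i\in[0,1]$ and $V_i\ge0$ be functions of $X$, with $F_i$ depending only on $X_{-i}$. Put $d_i=F-F_i$. Suppose that, for some $\beta>0$,*

- *(a) $E(d_i^2\mid X_{-i})\le E(V_i\mid X_{-i})$ for every $i$;*
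- *(b) $E\big(\sum_iV_i-\kappa^2I(F)^2\big)_+\le\beta^{1/2}$;*
- *(c) $\sum_iE\big(|d_i|^3+V_i^{3/2}\big)\le\beta$.*

*Then (4) holds with $r=C\beta^{1/5}$.*

The proof passes through three propositions. For $y,c\in[0,1]$ define

$$D(y,c)=\frac{|y-c|^3}{m^2},\qquad m=\tfrac12\min\{y+c,\,2-y-c\},$$

with $D(0,0)=D(1,1)=0$. The function $(h,m)\mapsto|h|^3/m^2$ is convex and nonincreasing in $m>0$, and $m$ is concave in $(y,c)$. Hence $D$ is convex on $(0,1)^2$.

**Proposition 1.** *Let $\ell\ge1$, $\eta=\Phi(-\ell)$ and $y,c\in[\eta,1-\eta]$. Then*

$$I(c)+I'(c)(y-c)\le\sqrt{I(y)^2+(y-c)^2}+8\ell D(y,c).$$

*Proof.* Put $h=|y-c|$ and $B=I(c)+I'(c)(y-c)-I(y)$. Since $|I'|\le\ell$ on $[\eta,1-\eta]$, we have $B\le2\ell h$. If $h>m$, this is at most $2\ell D$ and the claim follows.

Suppose $h\le m$. Every $x$ between $y$ and $c$ has $\min\{x,1-x\}\ge m/2$. Concavity then gives $I(x)\ge I(1/2)m\ge m/3$ and $|I'(x)|\le2I(x)/m$. Thus $|(1/I)'(x)|\le6/m^2$. By Taylor's theorem, for some such $x$,

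$$B=\frac{h^2}{2I(x)}\le\frac{h^2}{2I(y)}+3D.$$

The inequality $\sqrt{1+t^2}\ge1+t^2/2-t^3/2$, valid for $t\ge0$, gives

$$\sqrt{I(y)^2+h^2}\ge I(y)+\frac{h^2}{2I(y)}-\frac92D.$$

Combining the two displays proves the claim. □

**Proposition 2.** *Let $f,f_i\in[0,1]$ be functions of $X$, with $f_i$ depending only on $X_{-i}$. For every $\ell\ge1$,*

$$I(Ef)\le EI(f)+E\Big(\sum_i(f-f_i)^2\Big)^{1/2}+8\ell\sum_iED(f,f_i)+\varphi(\ell).\tag{6}$$

*Proof.* First suppose that all the functions take values in $[\eta,1-\eta]$. Write $E_j$ for expectation given $X_1,\dots,X_j$, and set

$$M_j=E_jf,\qquad e_{ij}=E_j(f-f_i),\qquad\Psi_j=\Big(I(M_j)^2+\sum_{i\le j}e_{ij}^2\Big)^{1/2}.$$

By independence, $c_j=E_jf_j$ equals $E_{j-1}f_j$. Concavity of $I$, Proposition 1 and convexity of $D$ give

$$\begin{aligned}I(M_{j-1})&\le E_{j-1}\big[I(c_j)+I'(c_j)(M_j-c_j)\big]\\&\le E_{j-1}\sqrt{I(M_j)^2+e_{jj}^2}+8\ell E_{j-1}D(f,f_j).\end{aligned}$$

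Also $e_{i,j-1}=E_{j-1}e_{ij}$. Apply Jensen's inequality to the Euclidean norm of the vector

$$\Big(\sqrt{I(M_j)^2+e_{jj}^2},\ e_{1j},\dots,e_{j-1,j}\Big).$$

Together with the triangle inequality, this yields

$$\Psi_{j-1}\le E_{j-1}\Psi_j+8\ell E_{j-1}D(f,f_j).$$

Take expectations and sum over $j$. Since $\Psi_0=I(Ef)$ and $\Psi_n\le I(f)+(\sum_i(f-f_i)^2)^{1/2}$, we obtain (6) without its last term.

In general, first apply the map $y\mapsto\eta+(1-2\eta)y$ to all the functions. It does not decrease $I(Ef)$, and it does not increase $|f-f_i|$ or $D(f,f_i)$. By (5), it increases $I(f)$ by at most $I(\eta)=\varphi(\ell)$. □

We apply (6) to smoothed indicators of the level sets of $F$. By enlarging $C$, we may assume that $\beta$ is small. Put

$$\delta=\beta^{1/4},\qquad\ell=\sqrt{2\log(1/\beta)},$$

so that $\varphi(\ell)\le\beta$. Let $\psi(x)=x^3(10-15x+6x^2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is nondecreasing and twice continuously differentiable. Define $H(s)=E\psi((s-F)/\delta)$. Then

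$$P(F\le s-\delta)\le H(s)\le P(F<s).\tag{7}$$

**Proposition 3.** *Under the hypotheses of Theorem 2, there is a function $q\ge0$ with $\int_0^1q\le C\ell\delta$ such that*

$$I(H(s))\le\kappa I(s)H'(s)+q(s),\qquad0\le s\le1.\tag{8}$$

*Proof.* Apply (6) to $f=\psi((s-F)/\delta)$ and $f_i=\psi((s-F_i)/\delta)$. Let $k=\partial_sf$ and $k_i=\partial_sf_i$. These are nonnegative, each has integral one over $s\in\mathbb R$, and $H'=Ek$. Call a nonnegative function of $s$ *negligible* if its integral over $[0,1]$ is at most $C\ell\delta$. We examine the terms on the right of (6).

*First and last terms.* The function $I(f)\le1$ vanishes unless $F<s<F+\delta$. So $EI(f)$ is negligible, as is $\varphi(\ell)$.

*Third term.* If $y+c\le1$, the bound $|y-c|\le3\max\{y,c\}^{2/3}|y^{1/3}-c^{1/3}|$ gives

$$D(y,c)\le108\,|y^{1/3}-c^{1/3}|^3.$$

If $y+c>1$, the same holds with $1-y$ and $1-c$ on the right. Both $\psi^{1/3}$ and $(1-\psi)^{1/3}$ are Lipschitz, so $D(f,f_i)\le C\min\{|d_i|/\delta,1\}^3$. Moreover, $D(f,f_i)$ vanishes outside an interval of length $\delta+|d_i|$. Hence $\int D(f,f_i)\,ds\le C|d_i|^3/\delta^2$, and (c) makes the third term negligible.

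*Second term.* Write $f_i-f=kd_i+R_i$. If $|d_i|\le\delta$, then $|R_i|\le Cd_i^2/\delta^2$, and $R_i$ vanishes outside an interval of length $2\delta$. If $|d_i|>\delta$, use $\int(f_i-f)^2ds\le|d_i|$ and $\int k^2ds\le C/\delta$. In both cases $\int R_i^2\,ds\le C|d_i|^3/\delta^2$. Therefore

$$\int_0^1E\|R\|\,ds\le(C\beta/\delta^2)^{1/2}\le C\delta,$$

where $\|\cdot\|$ is the Euclidean norm. It remains to bound $E(k\|d\|)$.

Since $k_i$ depends only on $X_{-i}$, hypothesis (a) gives $E(k_id_i^2)\le E(k_iV_i)$. Thus

$$E(kd_i^2)\le E(kV_i)+E\big[|k-k_i|(d_i^2+V_i)\big].$$

We have $\int|k-k_i|\,ds\le C|d_i|/\delta$ and $|d_i|V_i\le|d_i|^3+V_i^{3/2}$. Where $k>0$, inequality (5) gives $I(F)\le I(s)+2\ell\delta$. Summing over $i$ and using (b) and (c),

$$E(k\|d\|^2)\le\kappa^2\big(I(s)+2\ell\delta\big)^2H'(s)+q_1(s),\tag{9}$$

where $q_1\ge0$ and $\int_0^1q_1\le\beta^{1/2}+C\beta/\delta\le C\delta^2$. By Cauchy–Schwarz,

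$$E(k\|d\|)\le\sqrt{H'\,E(k\|d\|^2)}\le\kappa I(s)H'+2\kappa\ell\delta H'+\sqrt{H'q_1}.$$

Since $\int_0^1H'\le1$, the last two terms are negligible. □

*Proof of Theorem 2.* Let $p=P(F\le1/2)$ and $x_0=\Phi^{-1}(1/2+\delta)/\kappa\le C\delta$. On $[x_0,z/\kappa]$ we compare

$$h(x)=H(\Phi(\kappa x))\qquad\text{and}\qquad h_0(x)=\Phi(\Phi^{-1}(p)+x).$$

We have $h_0'=I(h_0)$, while (8) gives $h'\ge I(h)-\tilde q$ with $\tilde q(x)=q(\Phi(\kappa x))$. On this interval $\int\tilde q\le C\ell\delta$, because $\kappa\varphi(\kappa x)\ge\kappa\varphi(z)$.

Put $u=(h_0-h)_+$. By (7), $h(x_0)\ge p$, so $u(x_0)\le C\delta$. By (5),

$$u'\le\varphi(\ell)+\ell u+\tilde q\quad\text{almost everywhere.}$$

Gronwall's inequality gives $u(z/\kappa)\le C\ell\delta e^{\ell z/\kappa}\le C\beta^{1/5}$. Using (7) again,

$$P(F<1-\alpha)\ge h(z/\kappa)\ge\Phi\big(\Phi^{-1}(p)+z/\kappa\big)-C\beta^{1/5}.$$

This is (4). □

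## 4 Non-Gaussian perturbations

Hypothesis (b) takes the place of the shift inequality. We verify it by normal approximation of an auxiliary linear statistic. The estimator itself is never approximated. Let $\mathcal W$ denote the Wasserstein distance of order one.

**Lemma 2.** *If $A$ is an event of probability $F$ and $\mathcal W(L,N(0,v))\le w$, then $E(1_AL)\le\sqrt v\,I(F)+w$.*

*Proof.* The cases $F\in\{0,1\}$ are immediate. Otherwise take $t=\sqrt v\,\Phi^{-1}(1-F)$. Since $1_AL\le t1_A+(L-t)_+$,

$$E(1_AL)\le tF+E(\sqrt vG-t)_++w=\sqrt v\,I(F)+w.\qquad\square$$

We also use the $L^1$ Berry–Esseen bound (see Goldstein, 2007). If the $\xi_i$ are independent and centred, with total variance $v>0$, then

$$\mathcal W\Big(\sum_i\xi_i,\ N(0,v)\Big)\le\frac Cv\sum_iE|\xi_i|^3.\tag{10}$$

Let $X_i=\mu_i+\varepsilon_i$, where the $\varepsilon_i$ are independent random vectors with arbitrary laws. No moments are required. One $X_i$ may hold all the measurements of a subject, with any dependence among them. Let $g^*=g(X+\Delta)$, where $\Delta$ is an independent copy of $\varepsilon$. For an event $A$ determined by $X+\Delta$ and possibly by further independent randomness, define

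$$\tau(A)=\sum_iE\big|P(A\mid X_i+\Delta_i,X_{-i})-P(A\mid X_{-i})\big|^3.\tag{11}$$

Let $\tau$ be the larger of $\tau(\{g^*<\theta\})$ and $\tau(\{g^*>\theta\})$.

**Theorem 3.** *In this setting, (3) holds with $\kappa=1$ for every measurable $g$ and every $\theta$.*

*Proof.* Fix $A$ and put

$$F=P^*(A),\quad F_i=P(A\mid X_{-i}),\quad u_i=P(A\mid X_i+\Delta_i,X_{-i}),\quad V_i=\operatorname{Var}^*(u_i).$$

Note that $u_i=P^*(A\mid\Delta_i)$, so $E^*u_i=F$. We check the hypotheses of Theorem 2.

Given $X_{-i}$, the variable $u_i$ is a symmetric function of $(\varepsilon_i,\Delta_i)$. Its centred projections on these two variables are orthogonal and have equal variance, as in Dembo et al. (2001). Hence

$$2E(d_i^2\mid X_{-i})\le\operatorname{Var}(u_i\mid X_{-i})=E(d_i^2+V_i\mid X_{-i}),\tag{12}$$

which gives (a). Both $|d_i|^3$ and $V_i^{3/2}$ are at most $E^*|u_i-F_i|^3$, so the sum in (c) is at most $2\tau(A)$.

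Given $X$, the terms of $L=\sum_i(u_i-F)$ are independent and centred. Their total variance is $v=\sum_iV_i=E^*(1_AL)$. Put $\gamma=\sum_iE^*|u_i-F|^3$, so that $E\gamma\le8\tau(A)$. If $v>0$, then Lemma 2 and (10) give

$$v\le\sqrt v\,I(F)+C\gamma/v.$$

Since $2\sqrt v\,I(F)\le v+I(F)^2$, it follows that

$$v-I(F)^2\le\min\{v,\ C\gamma/v\}\le C\sqrt\gamma.$$

So (b) and (c) hold for every $\beta>C\tau(A)$. Theorem 2 and Lemma 1 finish the proof. □

## 5 Resampling

We now assume only that $X_1,\dots,X_n$ are independent and that $n\ge3$. A resampling scheme draws a random element $\omega$, independent of $X$, which determines a set $S\subseteq\{1,\dots,n\}$. The replicate $g^*$ is any measurable function of $\omega$ and $(X_i)_{i\in S}$.

**Definition 1.** *A scheme has retention rate $\rho\in(0,1)$ if $S$ is uniform given its size, and $|S|$ is distributed as a sum of $n$ independent Bernoulli variables with total mean $n\rho$.*

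*Half-sampling*, which keeps each observation independently with probability $1/2$, has $\rho=1/2$. Subsamples of a fixed size also qualify. Efron's bootstrap has $\rho=1-(1-1/n)^n$, because the number of occupied cells in a uniform allocation is a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

For an event $A$ determined by $\omega$ and $(X_i)_{i\in S}$, define

$$\tau(A)=E\max_i\big|P^*(A)-P^*(A\mid i\notin S)\big|.\tag{13}$$

These differences are the ones examined by the jackknife-after-bootstrap (Efron, 1992). Again $\tau$ is the larger of the values for $\{g^*<\theta\}$ and $\{g^*>\theta\}$.

**Theorem 4.** *For a scheme with retention rate $\rho$, inequality (3) holds for all independent observations, all estimators and all $\theta$, with*

$$\kappa=\sqrt{\rho/(1-\rho)}.$$

*The bound is asymptotically attained. Given schemes with $\rho_n\to\rho\in(0,1)$ and given $b_0\in[0,\infty)$, there are i.i.d. data and estimators for which $\tau\to0$, $b\to b_0$, and the coverage tends to $P(|G+b_0|\le z/\kappa)$.*

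When $b\to0$ and $\tau\to0$, the worst limiting coverages are therefore as follows.

| Nominal | Half-sampling | Efron's bootstrap |
|---|---|---|
| 90% | 90% | 79.0% |
| 95% | 95% | 86.5% |
| 99% | 99% | 95.1% |

### 5.1 The lower bound

For $a\in\mathbb R^n$, let $\bar a$ be its mean and put $a_i^0=a_i-\bar a$. Write $N=|S|$.

**Proposition 4.** *Let $L=\sum_ia_i(1_{i\in S}-\rho)$ and $v=\rho(1-\rho)\|a^0\|^2+\bar a^2\operatorname{Var}N$. Then*

$$v\le\rho(1-\rho)\|a\|^2\qquad\text{and}\qquad\mathcal W(L,\sqrt v\,G)\le C\|a\|_\infty.$$

*Proof.* Concavity of $p(1-p)$ gives $\operatorname{Var}N\le n\rho(1-\rho)$, which proves the first claim.

For the second we use the combinatorial bound of Goldstein (2007). Let $(c_{ij})$ be a nonzero $n\times n$ array with zero row and column sums, and let $\pi$ be a uniform permutation. Then $\sum_ic_{i\pi(i)}$ has variance $\sum c_{ij}^2/(n-1)$. Its Wasserstein distance from the centred normal law with that variance is at most

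$$C\,\frac{\sum|c_{ij}|^3}{\sum c_{ij}^2}\le C\max|c_{ij}|.$$

Write $L=\sum_{i\in S}a_i^0+\bar a(N-n\rho)$. Given $N$, apply this bound to $c_{ij}=a_i^0(1_{j\le N}-N/n)$, the case of a zero array being trivial. It shows that $L$ is within distance $C\|a\|_\infty$ of

$$\sigma_NG+\bar a(N-n\rho),\qquad\sigma_N^2=\frac{N(n-N)}{n(n-1)}\|a^0\|^2,$$

with $G$ independent of $N$. For $\sigma^2=\rho(1-\rho)\|a^0\|^2$ we have

$$E|\sigma_N-\sigma|\le C\|a^0\|\big(E|N/n-\rho|+1/n\big)\le C\|a\|/\sqrt n\le C\|a\|_\infty.$$

Finally, by (10), replacing $N-n\rho$ with a normal variable of the same variance costs at most $C|\bar a|$. □

**Proposition 5.** *Let $F=P^*(A)$, $F_i=P^*(A\mid i\notin S)$ and $d_i=F-F_i$. For every data set,*

$$\|d\|^2\le\kappa^2I(F)^2+C\|d\|_\infty.$$

*Proof.* A direct calculation gives $E^*[1_A(1_{i\in S}-\rho)]=(1-\rho)d_i$. Take $a=d$ in Proposition 4 and apply Lemma 2:

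$$(1-\rho)\|d\|^2=E^*(1_AL)\le\sqrt{\rho(1-\rho)}\,\|d\|\,I(F)+C\|d\|_\infty.$$

Divide by $1-\rho$ and use $2\kappa\|d\|I(F)\le\|d\|^2+\kappa^2I(F)^2$. □

The function $F_i$ does not depend on $X_i$. Take $V_i=d_i^2$ in Theorem 2, so that (a) is trivial. By Proposition 5, the left side of (b) is at most $C\tau(A)\le C\tau(A)^{1/2}$. The same proposition gives $\|d\|^2\le C$. Hence $\sum_i|d_i|^3\le C\|d\|_\infty$, and the left side of (c) is at most $C\tau(A)$. Theorem 2 and Lemma 1 now give (3).

### 5.2 Sharpness

Let the $X_i$ be i.i.d. $N(b_0/\sqrt n,1)$ and let $\theta=0$. Let $g^*$ be the mean of the distinct retained values, with $g^*=0$ if $S$ is empty. Put $T=n^{-1/2}\sum_iX_i\sim N(b_0,1)$.

Apply Proposition 4 with $a=X$. Here $\|a\|_\infty=o_P(\sqrt n)$ and $v/n\to\rho(1-\rho)$ in probability. Given $X$, the law of

$$\frac{\sum_{i\in S}X_i}{\sqrt{n\rho(1-\rho)}}\tag{14}$$

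is therefore within $o_P(1)$ of $N(\kappa T,1)$. It follows that

$$P^*(g^*>0)=\Phi(\kappa T)+o_P(1),\qquad P^*(g^*<0)=\Phi(-\kappa T)+o_P(1).$$

Hence $b\to b_0$, and the coverage tends to $P(\kappa|T|\le z)$.

It remains to show that $\tau\to0$. Transposing $i$ and $j$ maps the law of $S$ given $i\notin S$ to its law given $j\notin S$. It changes (14) by at most $C\|X\|_\infty/\sqrt n$. The average of these conditional laws over $j$ has density $(n-N)/(n(1-\rho_n))$ with respect to the law of $S$, and this density tends to one in $L^1$. So, uniformly in $i$, the law of (14) given $i\notin S$ has the same normal approximation. Bounded convergence gives $\tau\to0$.

Both parts of Theorem 4 are now proved. □

The theorem singles out one weighted bootstrap. Suppose the weights $w_i$ are i.i.d. with mean one and variance one, the normalisation that reproduces the variance of a sample mean. Let $S=\{i:w_i\ne0\}$. Cauchy–Schwarz gives $1=(Ew_i)^2\le2\rho$, with equality only when the weights are $0$ or $2$. For any other weights the example above undercovers, and its interval has length zero if $\rho=1$. Among these schemes, only half-sampling keeps the nominal level whenever bias and influence vanish.

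## 6 When single observations matter

The term in $\tau$ cannot be removed from Theorems 3 and 4. In each of the following examples $\theta=0$ and $b=0$, but $\mathcal C=\{1\}$ with probability $1/2$, for every $\alpha$.

- For perturbation, take one observation, uniform on $\{0,1\}$, with $\mu=0$ and $g(x)=1_{x\ge1}$.
- For resampling with $\rho\ge1/2$, take i.i.d. binary observations that all equal $1$ with probability $1/2$. Let $g^*$ be the smallest retained value, or $1$ if $S$ is empty.

A weaker property survives with no condition on bias or influence: independent repetitions of a study rarely give incompatible intervals.

**Theorem 5.** *Let $\mathcal C$ and $\mathcal C'$ be computed with the same measurable estimator from independent copies $X$ and $X'$ of the data.*

*(i) For perturbation by a copy of the noise, whatever its joint law, $P(\mathcal C\cap\mathcal C'=\emptyset)\le4\alpha$.*

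*(ii) For half-sampling of independent observations, $P(\mathcal C\cap\mathcal C'=\emptyset)\le8\alpha$.*

*Proof.* (i) The value $g(\mu+\varepsilon+\varepsilon')$ is a replicate for both data sets. It falls outside each interval with probability at most $2\alpha$.

(ii) We use a counting argument of the kind behind the jackknife+ (Barber et al., 2021). Fix $X$ and $X'$. For $e\in\{\pm1\}^n$, let $X^e_i$ be $X_i$ if $e_i=1$ and $X_i'$ otherwise. Let $s$ be the proportion of sign vectors in

$$B=\{e:Q_{1-\alpha}(X^e)<Q_\alpha(X^{-e})\}.$$

Draw $e$ and $e'$ independently and uniformly, and put $S=\{i:e_i\ne e_i'\}$. This set is uniform given $e$, and also given $e'$. The data sets $X^e$ and $X^{-e'}$ agree on $S$, so they share a replicate $g^*$.

By symmetry, with probability at least $s^2/2$ both vectors lie in $B$ and

$$Q_{1-\alpha}(X^e)\le Q_{1-\alpha}(X^{e'})<Q_\alpha(X^{-e'}).$$

In that case one of the events

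$$\{e\in B,\ g^*>Q_{1-\alpha}(X^e)\},\qquad\{e'\in B,\ g^*<Q_\alpha(X^{-e'})\}$$

occurs. Each has probability at most $\alpha s$. Thus $s^2/2\le2\alpha s$, and so $s\le4\alpha$.

Since $(X^e,X^{-e})$ has the law of $(X,X')$, the probability that $\mathcal C$ lies wholly below $\mathcal C'$ is $Es\le4\alpha$. The opposite order has the same probability. □

## 7 Applications

### 7.1 Confidence and prediction intervals for ROPES

Take $g$ to be a fitted entry, with a measurable choice of solution. Theorem 1 applies for every observation pattern, every pair of penalty matrices and every known Gaussian error covariance. The smoothing parameters may be chosen from the data, provided that the choice is repeated for each replicate. The optimiser need not converge, because $g$ can be whatever it returns.

Prediction intervals are covered too. Let the future observation be $\theta+\varepsilon_0$, with $\varepsilon_0$ centred Gaussian and independent of $X$. The prediction interval uses the quantiles of $g(X+\Delta)+\Delta_0$, where $\Delta_0$ is an independent copy of $\varepsilon_0$. Apply Theorem 1 to the data $(X,-\varepsilon_0)$ and the function $(x,t)\mapsto g(x)+t$. The coverage is at least $P(|G+b|\le z)$, where (2) now compares the predictive replicates with the future observation.

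### 7.2 Stable estimators

**Corollary 1.** *In Theorem 3, suppose that changing one observation changes $g$ by at most $c$. Alternatively, use half-sampling and suppose that deleting one observation from any subsample changes $g$ by at most $c$. Then, for every $t>0$,*

$$P\big(Q_\alpha-t\le\theta\le Q_{1-\alpha}+t\big)\ge P(|G+b|\le z)-C(c/t)^{1/5}.$$

*Proof.* Let $U$ be an independent uniform variable on $(0,1)$, and let $A=\{g^*+tU<\theta\}$. Then

$$\{g^*<\theta-t\}\subseteq A\subseteq\{g^*<\theta\},$$

and $P(A\mid g^*)$ is a $1/t$-Lipschitz function of $g^*$. For half-sampling this gives $\tau(A)\le c/t$. For perturbation, (12) gives

$$\tau(A)\le\frac ct\sum_iE(u_i-F_i)^2\le\frac{2c}t\,E\sum_iV_i\le\frac c{2t},$$

because $\sum_iV_i\le\operatorname{Var}^*(1_A)\le1/4$.

The proofs of Theorems 3 and 4 establish (4) for this event. Treat $\{g^*-tU>\theta\}$ in the same way, and add the two bounds as in Lemma 1. □

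The widening therefore only has to be large compared with the effect of one observation. No power of $n$ appears.

### 7.3 Symmetric and cube-root problems

Suppose that a map preserving the law of the data reflects the replicate distribution about $\theta$. Then $p_-=p_+$, and so $b=0$. This holds for a true coefficient in linear regression of any dimension, under case resampling, when the errors are symmetric given the covariates and the estimator is regression equivariant and odd in the responses.

Symmetry in the limit is enough for asymptotic coverage, even when the bootstrap is inconsistent.

**Corollary 2.** *Let $g^*_{n,1},g^*_{n,2},\dots$ be conditionally i.i.d. replicates from any scheme. Suppose that, for some $r_n>0$, some measurable $h$ and every $J$,*

$$\big(r_n(g^*_{n,j}-\theta)\big)_{j\le J}\ \Rightarrow\ \big(h(W+W_j)\big)_{j\le J},$$

*where $W,W_1,W_2,\dots$ are i.i.d. centred Gaussian elements of a separable Fréchet space. Suppose also that a continuous linear map $T$ preserves the law of $W$, and that*

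$$h(T(W+W_1))=-h(W+W_1)\ne0\quad\text{almost surely.}$$

*Then $\liminf_nP(\theta\in\mathcal C)\ge1-2\alpha$.*

*Proof.* Put $F_n=P^*(g^*_{n,1}<\theta)$ and $F=P(h(W+W_1)<0\mid W)$. The hypotheses give $EF_n^J\to EF^J$ for all $J$, so $F_n\Rightarrow F$. The map $T$ shows that $F$ and $1-F$ have the same law. The proof of Theorem 1 then gives

$$P(F\le\alpha)=P(F\ge1-\alpha)\le\alpha.$$

If $\theta\notin\mathcal C$, then $F_n$ lies in the closed set $[0,\alpha]\cup[1-\alpha,1]$. The portmanteau theorem completes the proof. □

The standard cube-root limit has this form. There $W$ is a two-sided Brownian motion, $h(w)=\arg\max_s\{w(s)-cs^2\}$ with $c>0$, and $Tw(s)=w(-s)$. Whenever bootstrap replicates have this joint limit, the percentile interval has at least its nominal asymptotic coverage of the true parameter. This agrees with the simulations of Léger and MacGibbon (2006).

## 8 Discussion, limitations and extensions

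Percentile intervals have a coverage guarantee that does not depend on the bootstrap reproducing the sampling distribution. Under Gaussian perturbation, a linear estimator is a worst case for any given median bias. With negligible influence, the same lower bound holds for other independent noise and for half-sampling. Efron's bootstrap retains about 63% of the distinct observations, and estimators that ignore multiplicities force a loss by the factor $\sqrt{e-1}$.

The bounds do not remove bias. For a penalised estimator such as ROPES, the value with $b=0$ is a shrunken version of the truth. A statement about the true parameter needs a separate bound on $b$, such as the one provided by symmetry.

Theorems 1 and 3 require the noise law to be known, and all the results concern exact replicate quantiles. We have not bounded $\tau$ for ROPES, nor verified the convergence in Corollary 2 for particular estimators. A small observed influence does not certify a small $\tau$, as the constant sample in Section 6 shows.

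The constant $C$ is not explicit, and the exponent $1/5$ is not optimal, since the proof gives any exponent below $1/4$. We do not know whether the error can be made linear in $\tau$. Block resampling of dependent observations, which mortality forecasting would need, also remains open.

## References

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica*, 73:1175–1204.

Austern, M. and Syrgkanis, V. (2021). Asymptotics of the bootstrap via stability with applications to inference with model selection. In *Advances in Neural Information Processing Systems*, volume 34.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49:486–507.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25:206–214.

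Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Chen, Y., Fan, J., Ma, C., and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *Proceedings of the National Academy of Sciences*, 116:22931–22937.

Chiang, P., Curry, M., Abdelkader, A., Kumar, A., Dickerson, J., and Goldstein, T. (2020). Detection as regression: Certified object detection with median smoothing. In *Advances in Neural Information Processing Systems*, volume 33.

Dembo, A., Kagan, A., and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7:343–350.

Dokumentov, A. and Hyndman, R. J. (2014). Low-dimensional decomposition, smoothing and forecasting of sparse functional data. Working Paper 16/14, Department of Econometrics and Business Statistics, Monash University.

Efron, B. (1982). *The Jackknife, the Bootstrap and Other Resampling Plans*. SIAM.

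Efron, B. (1992). Jackknife-after-bootstrap standard errors and influence functions. *Journal of the Royal Statistical Society, Series B*, 54:83–127.

Efron, B. (2014). Estimation and accuracy after model selection. *Journal of the American Statistical Association*, 109:991–1007.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research*, 19(5).

Goldstein, L. (2007). $L^1$ bounds in normal approximation. *Annals of Probability*, 35:1888–1930.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hartigan, J. A. (1969). Using subsample values as typical values. *Journal of the American Statistical Association*, 64:1303–1317.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357.

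Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18:191–219.

Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B*, 86:586–622.

Kuelbs, J. and Li, W. V. (1998). Some shift inequalities for Gaussian measures. In *High Dimensional Probability*, pages 233–243. Birkhäuser.

Léger, C. and MacGibbon, B. (2006). On the bootstrap in cube root asymptotics. *Canadian Journal of Statistics*, 34:29–44.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics*, 22:2031–2050.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25(131).

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18.

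Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27:734–743.
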